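# Simple Mixtures of Markov Chains Are Cryptographically Hard to Infer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batu, Guha and Kannan asked when Markov chains with overlapping state spaces can be inferred from a stream in which a memoryless switch interleaves their outputs. We show that the general problem is intractable, even when the switch is uniform and the source is one of two *known* mixtures. The assumption is exact: two mixtures that a short stream separates statistically, but that no efficient test separates at any polynomial length, exist if and only if some one-way function is computable in logarithmic space. Under this assumption neither exact inference nor accurate prediction is possible in polynomial time. Under the decisional Diffie–Hellman assumption, one cannot even learn to sample the stream approximately.

## 1 Introduction

Several Markov chains run independently. At each step a switch selects one of them, and that chain moves and prints its new state. Batu, Guha and Kannan [4] introduced the problem of recovering such a system from the printed stream. For disjoint state spaces they gave polynomial-time algorithms. For overlapping state spaces and a switch with memory they obtained a hardness result from [1], by placing a probabilistic automaton inside the switch. The remaining case is a memoryless switch with overlapping state spaces. They solved it for two chains under a technical condition, and offered this as evidence for a positive answer.

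Seroussi, Szpankowski and Weinberger [20] later proved consistency of penalized likelihood for disjoint alphabets and set the overlapping case aside. Approximate inference methods for shared alphabets are developed in [17, 3]. We know of no earlier cryptographic lower bound for the remaining case.

There are good reasons to expect that case to be easy.

- The switch has no memory and each chain prints its whole state, so no component can hide a computation.
- The chains neither communicate nor share a clock.
- A long stream contains many stretches in which one chain moves several times in a row, so every short piece of its behavior is eventually exposed.

We show that it is nevertheless hard, in a sense in which ordinary hidden Markov models are not. The known lower bounds for those models [15, 19, 12] depend on the parameters being unknown. Two *given* hidden Markov models are told apart optimally, in polynomial time, by their likelihood ratio; see Kiefer and Sistla [16]. For mixtures, this task is already intractable. Worst-case hardness of recognizing shuffles [21] does not imply this, since our streams are typical outputs of a stationary source.

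### 1.1 The Model

A *simple mixture* $\mathcal P$ consists of ergodic Markov chains $M^{(1)},\dots,M^{(k)}$ on subsets of $[n]$ and mixing probabilities $\alpha_1,\dots,\alpha_k$. At each step, independently, chain $l$ is selected with probability $\alpha_l$. The *size* of $\mathcal P$ is the largest of $k$, $n$, the cover times of the chains, and the denominators of all the probabilities. An inference algorithm is efficient if its time and stream length are polynomial in a given bound on the size.

We start the chains independently from their stationary distributions, and write $\mathcal P^T$ for the law of the first $T$ symbols. An algorithm that works from arbitrary initial states must also work from these. Total variation distance is denoted by $d$.

**Definition 1.** A *hard pair* is a sequence of simple mixtures $\mathcal P_0,\mathcal P_1$, indexed by $\lambda$ and of size $\lambda^{O(1)}$, such that

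1. $d(\mathcal P_0^{T_0},\mathcal P_1^{T_0})\ge 1/2$ for some $T_0=\lambda^{O(1)}$ and all large $\lambda$;
2. for every polynomial $T$, every polynomial-size circuit family distinguishes $\mathcal P_0^T$ from $\mathcal P_1^T$ with advantage $\lambda^{-\omega(1)}$.

All complexity notions are non-uniform. Adversaries are circuits, and logarithmic-space machines receive polynomial advice. A map is *local* if each output bit depends on a bounded number of input bits.

### 1.2 Our Results

**Theorem 1.** *Hard pairs exist if and only if there is a one-way function computable in logarithmic space. The pair can be chosen to have uniform mixing probabilities, to differ only in chains with at most four states, and to satisfy $d(\mathcal P_0^{T_0},\mathcal P_1^{T_0})=1-O(1/\lambda)$.*

*If some local pseudorandom generator has subexponential security, then for some $\delta>0$ the advantage of circuits of size $2^{\lambda^\delta}$ can be made at most $2^{-\lambda^\delta}$.*

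The standard assumptions on factoring, discrete logarithms and lattices each give such a one-way function [2]. The likelihood ratio can be computed with $Tn^{O(k)}$ arithmetic operations. Under the stronger assumption, an exponential dependence on a power of $k$ is therefore necessary.

The next theorem rules out the kind of inference that [4] achieves for disjoint state spaces.

**Theorem 2.** *If there is a one-way function computable in logarithmic space, then no efficient algorithm does either of the following for all simple mixtures.*

*(a) From a stream, output with probability $2/3$ an observationally equivalent simple mixture, that is, one generating the same distribution.*

*(b) Given the mixture itself and a random prefix of its stream, compute the conditional law of the next symbol with expected total variation error $\epsilon$, in time also polynomial in $1/\epsilon$ and the prefix length.*

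The weakest standard goal in distribution learning is to output a sampler [15]. This includes outputting an approximately correct mixture with any polynomial number of chains.

**Theorem 3.** *Suppose the decisional Diffie–Hellman assumption holds in prime-order subgroups of $\mathbb Z_p^*$. Then no algorithm, running in time polynomial in the size and in $T$, outputs from a stream of every simple mixture $\mathcal P$, with probability $9/10$, a circuit that samples a law within distance $1/10$ of $\mathcal P^T$.*

All three theorems use one construction. The two mixtures differ in a *pool* of chains that occasionally raise the frequency of one symbol. The two sets of possible increases are disjoint, but their first $\lambda-1$ moments agree. Other chains hold random bits, called *pads*, which add noise to the same frequency. Further chains continually publish commitments to the pads. An unbounded observer opens the commitments, subtracts the noise and reads the increase. A bounded observer cannot remove the noise, and sees only low moments.

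Section 2 collects the tools, Section 3 builds and analyzes the pair, and Section 4 proves the theorems.

## 2 Preliminaries and Notation

**Records.** Let each of the $k$ chains move at the ticks of its own Poisson clock of rate $\Lambda$. The *record* is the set of points (time, printed symbol). Its symbols, in order, form the uniform mixture. Its times form a Poisson process of rate $k\Lambda$ independent of the symbols. An observer of the stream can therefore supply the times.

Superposing independent records corresponds to convolving their laws, which we write as a product. On signed measures this product is commutative and satisfies $\|\mu\mu'\|\le\|\mu\|\,\|\mu'\|$. Here $\|\cdot\|$ is the total variation norm, so $\|\mu-\mu'\|=2d(\mu,\mu')$ for probability laws.

For Poisson records with intensities $f_s(t)$ and $f'_s(t)$ on the symbols $s$, Pinsker's inequality and $\log x\le x-1$ give

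$$d^2\le\sum_s\int \frac{(f_s-f'_s)^2}{f'_s}\,dt. \tag{1}$$

**Sources.** Fix an integer $\kappa<\Lambda$. A *source* has finitely many *modes*. The mode changes through *actions*, which occur at prescribed rates totaling at most $\kappa$. In mode $\sigma$ the source emits each symbol $s$ with an integer intensity $f_\sigma(s)$, where $\sum_s f_\sigma(s)<\Lambda-\kappa$. Each mode also has an *idle symbol* $\circ_\sigma$. Different modes of one source must use disjoint sets of symbols.

Since a symbol determines the mode, a source defines a Markov chain on its symbols. From a symbol of mode $\sigma$ the chain moves as follows.

- With probability $\kappa/\Lambda$ there is an *event*. Each action is chosen with probability equal to its rate divided by $\kappa$, and otherwise the mode is kept. The chain moves to the idle symbol of the resulting mode.
- With probability $f_\sigma(s)/\Lambda$ it moves to $s$.
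- With the remaining probability it moves to $\circ_\sigma$.

Events form a Poisson process of rate $\kappa$. Given the events and modes, the other points are Poisson, and the non-idle symbols have exactly the intensities $f_\sigma(s)$.

Idle symbols reveal the mode, but they can be drowned out.

**Lemma 1.** *Superpose a source with $\Lambda^4$ one-state chains on each of its idle symbols. Erasing the source's own idle points in an interval of length between 1 and 5 changes the law of the record by $O(\kappa/\Lambda)$.*

*Proof.* Cut the interval into slots of length $\Theta(\Lambda^{-2})$. Two events share a slot with probability $O(\kappa^2/\Lambda^2)$. Temporarily delete the source's non-event points in slots that contain an event. Their expected number is $O(\kappa/\Lambda)$.

Condition on the sequence of modes and on the slot of each event. The event points are now independent and uniform in their slots, and nothing else depends on their positions. Adding a uniform point to a Poisson process of mean $\Theta(\Lambda^3)$ changes its law by $O(\Lambda^{-3/2})$. So all event points can be erased at expected cost $O(\kappa\Lambda^{-3/2})$.

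Restore the deleted points. Given the modes, the source's remaining idle points are Poisson with total intensity at most $\Lambda$, against a background of $\Lambda^5$. By (1), erasing them costs $O(\Lambda^{-3/2})$. ∎

**Pulses.** Fix a unit of intensity $D$. A *pulse* on symbol $s$ and interval $I$ is a Poisson record of intensity $D$ on $s$ during $I$. Let $I^+$ be the set of times within distance 1 of $I$.

To *refresh* a variable is to redraw it uniformly. Its *epochs* are the intervals between refreshes. The next lemma says that many refreshed bits hide which of two symbols carries a pulse. The bound does not depend on $D$.

**Lemma 2.** *Let $|I|\le1$ and $\nu\le 1$, and let $X,Y$ be the laws of pulses on $I$ with symbols $s,s'$. Take $K$ independent bits, each refreshed at rate 1. During $I^+$, let each bit emit at intensity $D$, on $s$ when it is 1 and on $s'$ when it is 0. Add intensity $\nu D^2$ on both symbols during $I^+$.*

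*Superpose any further record that is conditionally independent of this one, given the refresh times and the values on epochs not contained in $I^+$. The resulting law $\mu$ satisfies*

$$d(X\mu,Y\mu)=O\big((K\nu^2)^{-1/14}\big).$$

*Proof.* Put $r=\lfloor (K\nu^2/22)^{1/7}\rfloor$, which we may assume is positive, and put $\delta=\nu/r^3$. A bit *fits* if it is not refreshed in $I$ but is refreshed in both adjacent margins of length $\delta$. This has probability at least $\delta^2/11$, so the expected number of fitting bits is at least $2r$. By Chebyshev's inequality, at least $r$ bits fit, except with probability $2/r$.

Condition on the refresh times and select $r$ fitting bits. Their epochs containing $I$ lie inside $I^+$. Erase their emissions in the margins. By (1), this costs at most $(4\delta r^2/\nu)^{1/2}=2/\sqrt r$.

The values on these $r$ epochs now matter only through their sum $V$, which is binomial and independent of the other values. Together with the pulse, they give intensities $Dv$ on $s$ and $D(r+1-v)$ on $s'$ during $I$. Here $v=V+1$ under $X$ and $v=V$ under $Y$. Finally, $d(V,V+1)\le 1/\sqrt r$. ∎

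**Computing by addition.** Intensities add under superposition, and this is the only way our chains interact. Using anonymity for secure computation goes back to Ishai, Kushilevitz, Ostrovsky and Sahai [14]. We need an *additive randomized encoding* in the sense of Halevi, Ishai, Kushilevitz and Rabin [11]. Bitansky, Erabelli, Garg and Ishai [6] proved that every finite function has a statistically secure one. We need the number of possible seeds to be polynomial in the inverse error, but we can let the decoder abstain. We prove this version directly.

**Lemma 3.** *For every $c\ge2$ there are constants $h$ and $p_0>0$ with the following property. For every large prime $q$ there is a set $\Xi$ of size $q^{O(1)}$ such that every $\varphi:\{0,1\}^c\to\{0,1\}$ has efficiently computable maps*

$$E_1,\dots,E_c:\{0,1\}\times\Xi\to\{0,\dots,q^2-1\}^h$$

*whose sum $E(x)=\sum_jE_j(x_j,\rho_j)$, with independent uniform seeds $\rho_j$, satisfies:*

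1. *an efficient decoder given $E(x)$ outputs $\varphi(x)$ with probability $p_0$, and otherwise abstains;*
2. *if $\varphi(x)=\varphi(x')$, then $d(E(x),E(x'))=O(1/q)$.*

*Proof.* Think of $E_j$ as computed by party $j$. We begin with a garbled truth table, as in Feige, Kilian and Naor [9]. Let $w$ consist of $\beta\in\{0,1\}^c$ and bits $r_j(v)$ for $j\in[c]$, $v\in\{0,1\}^c$. Let $\Omega$ be the constant-size set of all $w$.

Party $j$'s message is $x_j\oplus\beta_j$, together with all $r_j(v)$ for which $v_j=x_j\oplus\beta_j$. Party 1 also sends the table

$$v\mapsto\varphi(v\oplus\beta)\oplus r_1(v)\oplus\dots\oplus r_c(v).$$

The entry at $x\oplus\beta$ can be unmasked. Every other entry is masked by its own unrevealed bit. So for a common uniform $w$, the messages determine $\varphi(x)$ and their law depends only on $\varphi(x)$.

The parties have no common $w$, so party $j$ draws its own $w_j$. It writes its message as an integer $m_j$. Different parties use disjoint binary digits, and $\sum_j m_j<q$.

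For each pair $(j,w)$ with $2\le j\le c$ and $w\in\Omega$, create a *lock*, which is a copy of $\mathbb Z_q^3$. Each party splits its integer into uniform additive shares, one per lock, and contributes $(0,0,\text{share})$ there.

A *noise* is a vector $(t,u,tu)$ with fresh uniform $t,u\in\mathbb Z_q$. For each $j\ge 2$, party 1 adds a noise to lock $(j,w_1)$, and party $j$ adds a noise to every lock $(j,w)$ with $w\ne w_j$. Identify $\Omega$ with a subset of $\mathbb Z_q$. In one more coordinate for each $j\ge2$, parties 1 and $j$ contribute $w_1$ and $-w_j$.

These last coordinates show whether all the $w_j$ agree, which has probability $p_0=|\Omega|^{1-c}$. If they agree, every lock has exactly one noise, and the decoder removes it using the first two coordinates. The total shares are uniform subject to having sum $\sum_jm_j$. Thus the decoder obtains $\varphi(x)$, and the conditional law depends only on $\varphi(x)$.

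If $w_j\ne w_1$, then lock $(j,w_1)$ has two noises. Their sum $(t+t',u+u',tu+t'u')$ is uniform on $\mathbb Z_q^3$ conditionally on $u\ne u'$. The shares at the other locks are jointly uniform. So, given $w_1,\dots,w_c$, the law is within $1/q$ of one that does not depend on $x$.

This proves the lemma for addition modulo $q$. Now represent residues by $0,\dots,q-1$, and let party 1 add to each coordinate $q$ times an independent uniform element of $\{0,\dots,q-1\}$. Each carry is less than $c$. Hence the integer sum is within $hc/q$ of a randomized function of the sum modulo $q$. ∎

## 3 Two Mixtures on Overlapping State Spaces

A *local commitment* is a map $\mathrm{Com}$ from bits $x_0,x_1,\dots,x_\lambda$ to $\lambda$ output bits, called *gates*, each reading $c$ inputs for a constant $c$. We write $\mathrm{Com}(y)$ for the output when $x_0=y$ and the other inputs are uniform. We require a function $\mathrm{Open}$, not necessarily efficient, that recovers $y$ from $\mathrm{Com}(y)$ except with probability $\lambda^{-\omega(1)}$. This section makes no hardness assumption.

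### 3.1 The Construction

We use parameters

$$\lambda\ll 1/\nu\ll W\ll R\ll\gamma\ll q\ll 1/\nu'\ll K\ll D\ll\Lambda .$$

Here $a\ll a'$ means $a'\ge a^C$, for a constant $C=C(c)$ large enough for the estimates below. The number $q$ is prime, and the others are powers of $\lambda$. All are polynomial in $\lambda$. The exponent in $\mathrm{poly}(\cdot)$ in the error estimates does not depend on $C$. Put $\kappa=3R\gamma^4$ and $\theta=1/(5R\gamma^5)$.

The non-idle symbols are grouped into *rooms*. Room $a$ contains a *hub* symbol $[a]$ and *labeled* symbols $[a,\sigma]$, where $\sigma$ is a mode of a source using that room. Modes of different sources count as different labels. Two rooms, $+$ and $-$, are shared by the whole system.

**Units.** A unit holds one pad and publishes commitments to it. It has its own rooms $(g,i)$, for each gate $g$ and each $i\in[h]$. It consists of $\lambda+1$ *holders* and one *conductor*.

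Holder $j$, for $0\le j\le\lambda$, has mode $\sigma=(x_j,\rho_j)\in\{0,1\}\times\Xi$. For each gate $g$ that reads $x_j$, it computes its vector in the encoding of that gate from Lemma 3. It emits $[(g,i),\sigma]$ with intensity $D$ times coordinate $i$ of this vector. The bit $y=x_0$ is the unit's pad. Holder 0 also emits at intensity $D$ on $[+,\sigma]$ if $y=1$, and on $[-,\sigma]$ if $y=0$.

The conductor cycles through the modes

$$\text{rest},\ \text{flash}_1,\ \text{pause}_1,\ \dots,\ \text{flash}_{\lambda^2},\ \text{pause}_{\lambda^2}.$$

The part of a cycle outside the rest is a *session*. Each gate is assigned $\lambda$ of the flashes. In mode $\sigma$ the conductor *jams* every room $a=(g,i)$ of the unit by emitting $[a,\sigma]$ at intensity $D^3$. The exception is that a flash assigned to $g$ leaves the rooms of $g$ unjammed.

The actions have the following rates.

| Action | Rate |
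|---|---|
| refresh the pad $y$ | $1$ |
| end a rest | $R$ |
| refresh $x_j$, $j\ge1$ | $R\gamma$ |
| end a pause | $R\gamma^2$ |
| refresh a seed $\rho_j$ | $R\gamma^3$ |
| end a flash | $R\gamma^4$ |

**Cloaks.** A cloak consists of the following.

- $W$ units, and a one-mode source of intensity $\nu D^2$ on each of $[+]$ and $[-]$.
- For each labeled symbol $[a,\sigma]$ of these units, $K$ *masks* and a one-mode source of intensity $\nu'D^2$ on each of $[a,\sigma]$ and $[a]$. A mask holds a bit refreshed at rate 1. It emits at intensity $D$ on $[a,\sigma]$ if the bit is 1, and on $[a]$ otherwise.
- For each idle symbol of all these sources, $\Lambda^4$ one-state chains on that symbol. No two of these sources share an idle symbol.

**The pool.** Let $L=\lambda^3$. The power sums of degrees $0,\dots,\lambda-1$ of a subset of $[L]$ take at most $(L^\lambda+1)^\lambda<2^L$ joint values. So two different subsets have the same power sums. This is the classical pigeonhole argument for the Prouhet–Tarry–Escott problem [7]. Removing common elements gives disjoint sets $U_0,U_1$ of the same size $m\ge1$ with

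$$\sum_{u\in U_0}u^j=\sum_{u\in U_1}u^j\qquad(0\le j<\lambda). \tag{2}$$

Fix a prime $p$ with $\lambda m<p\le2\lambda m$. The pool source of *amplitude* $u$ has modes on and off. It turns on at rate $1/(p-1)$ and off at rate 1, so it is on with stationary probability $1/p$. When on, it emits $[+]$ at intensity $uD$ and $[-]$ at intensity $(L-u)D$. All pool sources share the same two idle symbols.

**The mixture $\mathcal P_b$** consists of $\lambda$ cloaks and one pool source for each $u\in U_b$, mixed uniformly.

Its size is polynomial. This is clear for $k$, $n$ and the denominators. A conductor reaches any mode in $O(\lambda^2\Lambda)$ expected steps, and then prints any given symbol of that mode with probability at least $1/\Lambda$. Every other chain can reach any of its states by at most three transitions of inverse polynomial probability. So hitting times and cover times are polynomial. The self-loops at idle symbols give aperiodicity.

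The chains are not synchronized, but the separation of rates usually puts their actions in the right order. Let $|I|\le1$, and cut $I^+$ into *stages* at the mode changes of a unit's conductor. The first and last stages are truncated to $I^+$.

**Definition 2.** The unit is *well timed* on $I^+$ if the following hold there.

1. The first and last stages are rests, and each rest lasts at most $R^{-1/2}$.
2. Each stage lasts at least $5\theta$.
3. No bit $x_j$, $j\ge0$, is refreshed in a session. Each $x_j$, $j\ge1$, is refreshed in each rest.
4. No seed is refreshed in a flash. Each seed is refreshed in each rest and each pause.
5. The unit performs at most $\gamma^6$ actions.

**Lemma 4.** *A unit is well timed with probability at least $1-1/R$. Condition on well-timed action times and on the pad. Then the vectors $(x_1,\dots,x_\lambda)$ in the sessions and the seeds in the flashes are all independent and uniform. They are also independent of the modes outside $I^+$.*

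*Proof.* A session has expected length at most $2\lambda^2/(R\gamma^2)$. Hence a given endpoint of $I^+$ lies in a session with probability at most $2\lambda^2/\gamma^2$. The expected number of rests and sessions beginning in $I^+$ is $O(R)$. By stationarity, the residual length and the age of a rest covering an endpoint are exponential with rate $R$, like a full rest.

Comparing exponential rates shows that a given rest or session violates conditions 2–4 with probability $O(\lambda^3/\gamma)$. A rest is too long with probability $e^{-\sqrt R}$. The expected number of actions is at most $\gamma^5$, so condition 5 fails with probability at most $1/\gamma$. The total is $O(R\lambda^3/\gamma+Re^{-\sqrt R})\le1/R$.

By conditions 1, 3 and 4, the values in question belong to distinct epochs contained in $I^+$. Values on distinct epochs are independent and uniform given the action times. ∎

### 3.2 The Stream Determines the Mixture

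A mask never leaves its room. So the total intensity $f_a$ of masks and one-mode sources in room $a$ is a known constant. Define the *level* of room $a$ on an interval $\Gamma$ as

$$\frac1D\left(\frac{\text{number of points in room }a\text{ during }\Gamma}{|\Gamma|}-f_a\right).$$

Call $\Gamma$ *quiet* for a gate $g$ of a unit if room $(g,1)$ has level below $D$ on $\Gamma$.

```
Decode_Stream
  Attach Poisson times of rate kΛ to the symbols.
  Cut [1, λ²+1] into intervals I of length 1/λ.
  Phase 1: For each I and each unit
     Cut I⁺ into cells of length θ.
     For each gate g and each maximal run of at least 3 cells quiet for g
        Round the levels of g's rooms in the second cell of the run,
        and apply the decoder of Lemma 3. Call the result a reading.
     Group the readings, in time order, into blocks of λ².
     Assemble the gate values in each block into a string z.
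  Phase 2: Apply Open to every string z.
  Phase 3: For each I
     For each unit and t in I, let ŷ(t) be the opened value of
        the block containing the last reading before t.
     Ẑ(I) ← (level of room + on I) − Σ_units (average of ŷ on I)
  Find the first I with Ẑ(I) > 1/2. Round Ẑ of the next interval to u.
  Return: 1 if u ∈ U₁, and 0 otherwise.
```

If any step is undefined, the procedure returns 0.

**Proposition 1.** *Given $T_0=2k\Lambda(\lambda^2+2)$ symbols of $\mathcal P_b$, `Decode_Stream` returns $b$ with probability $1-O(1/\lambda)$. Apart from Phase 2, it runs in polynomial time.*

*Proof.* Until the last paragraph, every failure probability is $o(1/\lambda)$. The symbols cover $[0,\lambda^2+2]$. By Lemma 4, all $\lambda W$ units are well timed on all $\lambda^3$ intervals $I^+$.

Condition on the modes, so that room counts are Poisson. Consider a cell inside a flash of $g$. The mean levels of the rooms of $g$ are the coordinates of the encoding $E(x)$ of that gate, and their variances are at most $\mathrm{poly}(q)(\nu'+K/D)$. In a cell jammed throughout, the mean level is at least $D^2$ and the variance is $O(D/\theta)$. There are $\mathrm{poly}(\gamma)$ cells and rooms in all. By Chebyshev's inequality, all cells of the first kind are quiet and round correctly, and no cell of the second kind is quiet.

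Each quiet cell thus meets a flash of $g$. By condition 2, adjacent quiet cells meet the same flash, and every flash contains three whole cells. So there is exactly one reading per flash, taken in a cell inside it, and the blocks are the sessions. All $\lambda$ readings of a gate in a session abstain with probability $(1-p_0)^\lambda$. Phase 1 therefore recovers $\mathrm{Com}(x_0,\dots,x_\lambda)$ for every session, and Phase 2 recovers the pad.

It follows that $\hat y(t)\neq y(t)$ only if the pad was refreshed in $[t-2R^{-1/2},t]$. The resulting error in $\hat Z(I)$ has expectation at most $2\lambda WR^{-1/2}$.

Let $Z(t)$ be the sum of the amplitudes of the pool sources that are on. Given the modes, the level of room $+$ on $I$ has mean equal to the average of $Z+\sum y$ on $I$, and variance at most $2\lambda^2\nu$. By Markov's and Chebyshev's inequalities, every $\hat Z(I)$ is within $1/4$ of the average of $Z$ on $I$.

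With probability $1-O(1/\lambda)$, the whole pool is off at time 1, some source turns on before time $\lambda^2/2$, and the pool does not change for time $3/\lambda$ after the first such moment. The procedure then finds the amplitude of that source. It lies in $U_b$ and not in $U_{1-b}$. ∎

### 3.3 Hiding One Pulse

Fix an integer $1\le N\le\lambda$, put $H=\lambda^N$, and consider records on $[-2,H+2]$.

A *sampler* is a randomized procedure that is given $\mathrm{Com}$, $U_0$ and $U_1$, runs in time $H^{O(1)}$, and outputs a record and a sign $\chi\in\{-1,0,1\}$. It defines the signed measure $\mathbb E[\chi\,\delta_{\text{record}}]$.

**Definition 3.** A signed measure is *explicit of weight $B$* if it is $B$ times the measure of a sampler. Suppose a sampler also takes a string $z$, and has measure $\mu^y$ when $z\sim\mathrm{Com}(y)$. Then $B(\mu^1-\mu^0)$ is *concealed of weight $B$*.

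A weight can be raised by outputting sign 0 more often. Weights add under sums, by running a randomly chosen summand. They multiply under products, by superposing the records and multiplying the signs. A concealed measure times an explicit one is concealed.

We describe samplers using real-valued Poisson times. Capping the number of points and rounding times to $H^{O(1)}$ bits changes the resulting sequence of symbols with probability below $e^{-\lambda^2}$.

For $I\subseteq[0,H]$ with $|I|\le1$, let $X_I,Y_I$ be the laws of pulses on $I$ with symbols $[+],[-]$. Put $\Delta_I=X_I-Y_I$. The samplers in the next lemma are also given $I$.

**Lemma 5.** *Let $G$ be the law of the record of one cloak. Then $\Delta_IG=S+S'$, where $S$ is explicit of weight 6, $\|S\|\le\lambda^{-13}$, and $S'$ is concealed of weight $\lambda^{O(1)}$.*

*Proof.* We modify the cloak's record near $I$ in four steps.

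*Step 1: erase idle points.* In $(I^+)^+$, erase the idle points of every source of the cloak, keeping the one-state chains. By Lemma 1 this costs $\mathrm{poly}(K)/\Lambda$.

*Step 2: erase labels and jammed emissions.* Inside $I^+$, replace all emissions of holders by the following.

- Each pad emits at intensity $D$ on $[+]$ or $[-]$, according to its value.
- If all $W$ units are well timed, then during each flash of a gate $g$ the hubs of its rooms receive intensities $D\cdot E(x)$. Here $E(x)$ is the current sum of the holders' vectors for $g$.

Some unit is badly timed with probability at most $W/R$. Otherwise, condition on the modes of all holders and conductors. The holders' emissions in $I^+$ are then a superposition of $\mathrm{poly}(q)$ pulses, each within a single stage and so of length at most 1.

Move these pulses to their hubs one at a time. Each move is an application of Lemma 2 to the masks of the labeled symbol in question. Its independence hypothesis holds because Step 1 erased the nearby idle points of those masks.

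If a pulse lies in a jammed room $a$, move it once more, from $[a]$ to the symbol $[a,\sigma]$ that the conductor is emitting. All the moves together cost $\mathrm{poly}(q)(K\nu'^2)^{-1/14}$. The pulses in a jammed room now add at most $cq^2D$ to an intensity of at least $D^3$. By (1), erasing all of them costs $\mathrm{poly}(q)/\sqrt D$. The result is the record described above.

*Step 3: simulate the flashes.* For each gate $g$ and each bit $v$, fix an input on which $g$ has value $v$, or any input if there is none. In the well-timed case, draw an independent $z\sim\mathrm{Com}(y)$ for each session, where $y$ is the pad during that session. In each flash of $g$, use a fresh encoding of the fixed input for $z_g$.

After Step 2, the bits $x_j$, $j\ge1$, and the seeds affect the record inside $I^+$ only through the flashes. So by Lemmas 3 and 4, this step costs $O(W\gamma^6/q)$. Call the resulting law $G'$. By the choice of parameters, $d(G,G')\le\lambda^{-14}$.

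*Step 4: commit to zero.* Define $G''$ like $G'$, but with $z\sim\mathrm{Com}(0)$ in every session. Both $G'$ and $G''$ are explicit of weight 1.

Their difference is concealed of weight $W\gamma^6$. Its sampler numbers the sessions and picks $i$ uniformly from $[W\gamma^6]$. It uses $\mathrm{Com}(0)$ before session $i$, its input string in session $i$, and $\mathrm{Com}(y)$ afterwards. The sign is 1 if all units are well timed and session $i$ exists and has pad 1. Otherwise the sign is 0. Summing over $i$ telescopes to $G'-G''$.

Under $G''$, the value of a pad on an epoch contained in $I^+$ affects only its emissions on $[+]$ and $[-]$. So Lemma 2 applies to the $W$ pads and gives

$$\|\Delta_IG''\|=O\big((W\nu^2)^{-1/14}\big)\le\lambda^{-14}.$$

Take $S=\Delta_I(G-G'+G'')$ and $S'=\Delta_I(G'-G'')$. ∎

### 3.4 Hiding the Whole Stream

Lemma 5 has an inverse polynomial error, which a longer stream could exploit. We now raise that error to the $N$-th power. By (2), every term in the difference between the two pools contains $N$ factors $\Delta_I$, and each factor can be paired with a cloak of its own. This plays the role of an XOR lemma [22, 18].

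**Proposition 2.** *Let $1\le N\le\lambda$ and $T\le\lambda^N$. There are a number $B=\lambda^{O(N)}$ and a randomized circuit of size $\lambda^{O(N)}$ with the following property. From the description of $\mathrm{Com}$ and a string $z$, the circuit produces a sign $\chi$ and a stream $\Phi$ of length $T$. For every function $A$ from streams to $[0,1]$,*

$$\Big|\ \mathbb E_{\mathcal P_1^T}A-\mathbb E_{\mathcal P_0^T}A-B\Big(\mathbb E_{z\sim \mathrm{Com}(1)}[\chi A(\Phi)]-\mathbb E_{z\sim \mathrm{Com}(0)}[\chi A(\Phi)]\Big)\Big|\le\lambda^{-2N}.$$

*Proof.* The stream consists of the first $T$ symbols in $[0,H]$, except with probability $e^{-\lambda^2}$. We may therefore discard the pool's points outside $[0,H]$. It suffices to write the difference of the two laws of records as a concealed measure of weight $\lambda^{O(N)}$ plus a measure of norm $O(\lambda^{-3N})$.

*Busy periods.* Generate the pool as $m$ independent copies of the on/off process with its events, which we call *seats*. Assign the amplitudes to the seats by a uniform bijection. A *busy period* is a maximal subinterval of $[0,H]$ in which some seat is on.

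When a busy period ends, the futures of the seats are exchangeable and independent of the past. So the law of the record is unchanged if we draw an independent bijection for each busy period.

Call the activity of the seats *regular* if there are at most $\lambda^2H$ busy periods, each contains at most $\lambda^2$ on-periods, and each on-period lasts at most $\lambda^2$. Regularity fails with probability at most $\lambda^{O(N)}e^{-\Omega(\lambda^2)}\le\lambda^{-3N}$, for the following reasons.

- The number of switches to on is dominated by a Poisson variable of mean $H/\lambda$.
- An on-period is too long with probability $e^{-\lambda^2}$.
- At least $\lambda^2/2$ seats are on at time 0 with probability at most $\lambda^{-\lambda^2/2}$.
- Within a busy period, each switch is a switch to on with probability at most $1/\lambda$. If the period starts with fewer than $\lambda^2/2$ seats on and has too many on-periods, then at least $\lambda^2/2$ of its first $2\lambda^2$ switches are to on. This has probability at most $4^{\lambda^2}\lambda^{-\lambda^2/2}$.

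Condition on regular activity, including all events of the seats. The total non-idle intensity of a seat that is on is $LD$, so the idle points do not depend on the amplitudes. The non-idle points of different busy periods are independent. Change these periods from $U_0$ to $U_1$ one at a time.

*One busy period.* Cut its on-periods into intervals $I_1,\dots,I_r$ of length at most 1, where $r\le\lambda^4$. Let $u_i$ be the amplitude of the seat that owns $I_i$. Given the bijection, the non-idle points have law

$$\prod_{i=1}^r (Y_{I_i}+\Delta_{I_i})^{u_i}\,Y_{I_i}^{\,L-u_i}.$$

Expand this product of $rL$ factors from left to right, and stop expanding a term as soon as it has $N$ factors $\Delta$. The terms with fewer than $N$ such factors sum to

$$\sum_{j_1+\dots+j_r<N}\ \prod_{i=1}^r\binom{u_i}{j_i}\Delta_{I_i}^{j_i}\,Y_{I_i}^{\,L-j_i}.$$

Averaged over the bijection, each coefficient $\prod_i\binom{u_i}{j_i}$ is a symmetric polynomial of degree less than $N$ in the elements of $U_b$. It is therefore a polynomial in their power sums of degree less than $N$. By (2), these terms cancel between $b=0$ and $b=1$.

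At most $(rL)^N\le\lambda^{7N}$ terms remain. Each is a product $\Delta_1\cdots\Delta_N$ of $N$ of the $\Delta_{I_i}$, times an explicit probability law.

*Using the cloaks.* Let $G_1,\dots,G_N$ be the laws of the first $N$ cloaks. Write $\Delta_jG_j=S_j+S_j'$ by Lemma 5. Then

$$\prod_{j=1}^N\Delta_jG_j=\prod_{j=1}^NS_j+\sum_{j=1}^N\Big(\prod_{i<j}S_i\Big)S'_j\Big(\prod_{i>j}\Delta_iG_i\Big).$$

The first term has norm at most $\lambda^{-13N}$. The sum is concealed of weight $N6^N\lambda^{O(1)}$. Multiplying by the explicit probability laws of everything else preserves both bounds.

Over all busy periods and both values of $b$, there are at most $2\lambda^2H\lambda^{7N}\le2\lambda^{10N}$ terms. Their total has a part of norm at most $2\lambda^{-3N}$ and a concealed part of weight $\lambda^{O(N)}$. To remove the conditioning, the sampler draws the seats and bijections itself, and outputs sign 0 if the activity is irregular. ∎

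## 4 Negative Results and a Converse

We use the following published results.

- **(F1)** [2] A function whose output bits are computed by polynomial-size branching programs has an efficiently constructible *perfect randomized encoding* of locality 4. This is a local randomized map from whose output the function's value can be efficiently recovered, and whose output can be efficiently sampled from that value alone. In particular, a one-way function in logarithmic space gives a local one-way function.
- **(F2)** [10], using [2]. A one-way function in $\mathrm{NC}^1$, and so in particular a local one, gives a local pseudorandom generator.
- **(F3)** [13, 22] Call $f$ *distributionally one-way* if, for some inverse polynomial $\epsilon$, no polynomial-size randomized circuit family $A$ makes $(A(f(x)),f(x))$ $\epsilon$-close to $(x,f(x))$ infinitely often. Such an $f$ yields a one-way function, by appending a truncated pairwise independent hash of $x$, with its description and length, and taking parallel copies. Both operations preserve logarithmic space.

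### 4.1 Distinguishing Two Known Mixtures

*Proof of Theorem 1.* Suppose there is a one-way function in logarithmic space. By (F1) and (F2), there is a local pseudorandom generator $F:\{0,1\}^s\to\{0,1\}^{s+1}$. Take $s=\lfloor\sqrt\lambda/2\rfloor$.

Let $\mathrm{Com}(0)$ consist of $s$ independent outputs of $F$, and let $\mathrm{Com}(1)$ consist of $s$ uniform strings of length $s+1$. Pad both to $\lambda$ bits. This map is local. $\mathrm{Open}$ returns 0 exactly when all $s$ strings are in the image of $F$, and errs with probability at most $2^{-s}$. By a hybrid argument, an advantage against $\mathrm{Com}$ gives an advantage against $F$ that is smaller by at most a factor $s$.

Proposition 1 gives the statistical distance. By Proposition 2, a circuit of size at most $\lambda^N$ has advantage at most

$$\lambda^{-2N}+\lambda^{O(N)}\epsilon_N,$$

where $\epsilon_N$ is the best advantage of circuits of size $\lambda^{O(N)}$ against $\mathrm{Com}$. For each constant $N$, $\epsilon_N$ is negligible, so the pair is hard.

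If $F$ has subexponential security, then for some $\delta_0\in(0,1)$ circuits of size $2^{\lambda^{\delta_0}}$ have advantage at most $2^{-\lambda^{\delta_0}}$ against $\mathrm{Com}$. Taking $N=\lfloor\lambda^{\delta_0/2}\rfloor$ gives the last claim of the theorem.

Conversely, take any hard pair. Let $f(b,r)$ be the first $T_0$ symbols of $\mathcal P_b$ generated with coins $r$, with probabilities rounded to $\lambda$ bits. The rounding error is negligible. To compute symbol $t$, find the chain selected at step $t$ and replay that chain alone from the start. This stores one state and a few counters, so $f$ is computable in logarithmic space.

Let $\pi$ be the posterior probability of $b=1$ given the stream. A uniformly random preimage has the correct $b$ with probability

$$\tfrac12+\tfrac12\,\mathbb E(2\pi-1)^2\ \ge\ \tfrac12+\tfrac12\,d(\mathcal P_0^{T_0},\mathcal P_1^{T_0})^2-o(1)\ \ge\ \tfrac58-o(1).$$

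A circuit sampling preimages to within $1/20$ would therefore distinguish the pair. So $f$ is distributionally one-way, and (F3) completes the proof. ∎

### 4.2 Exact Inference and Prediction

*Proof of Theorem 2.* We use the hard pair just constructed.

(a) It suffices to compute $b$ efficiently from any simple mixture equivalent to $\mathcal P_b$. Such a mixture has the same stationary word probabilities as $\mathcal P_b$.

For a mixture, let $w_j$ be the stationary probability that $j$ consecutive symbols all equal $[+]$. Let $w_j^{(l)}$ be the same probability for chain $l$ alone. Counting the ways to distribute the $j$ steps among the chains gives

$$\sum_j w_j\frac{t^j}{j!}=\prod_l\sum_j w_j^{(l)}\frac{(\alpha_lt)^j}{j!}. \tag{3}$$

Thus $w_j$ is computable in time polynomial in $j$ and the description of the mixture.

The factor in (3) for the pool source of amplitude $u$ is $1-1/p+e^{uDt/(k\Lambda)}/p$. Its logarithm is

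$$\sum_{j\ge1} c_j\,\frac{(uDt/(k\Lambda))^j}{j!},$$

where $c_j$ is the $j$-th cumulant of a Bernoulli$(1/p)$ variable. This cumulant is an integer polynomial of degree $j$ in $1/p$, with leading coefficient $\pm(j-1)!$. By the rational root theorem, $c_j\ne0$ for $j\le m<p$.

By Newton's identities, the power sums of $U_0$ and $U_1$ first differ at some degree $j\le m$. The logarithms of the two series (3) then first differ at degree $j$, and so do the series. Hence $w_j$ determines $b$, and an inference algorithm would distinguish the pair with advantage $1/3$.

(b) Run the predictor on $\mathcal P_b$ with $\epsilon=1/(10T_0)$. If it is randomized, fix coins for which its total expected error over $T_0$ steps is at most $1/10$. Multiplying its predictions gives an efficiently computable law $Q_b$ on streams of length $T_0$. Coupling one symbol at a time shows that $d(Q_b,\mathcal P_b^{T_0})\le1/10$. The test $Q_1>Q_0$ then has advantage at least $1-O(1/\lambda)-4/10$, a contradiction. ∎

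### 4.3 Learning to Sample

*Proof of Theorem 3.* We use a public-key bit encryption scheme with four properties.

1. Decryption is always correct.
2. It is secure against adaptive chosen-ciphertext attack.
3. Each fixed ciphertext has negligible probability of being produced.
4. Encryption is computed by polynomial-size branching programs that can be constructed from the public key.

The hash-free Cramer–Shoup scheme [8] has the first three under our assumption. It also has the fourth. All bases of its exponentiations belong to the public key, so once their repeated squares are tabulated, encryption uses only iterated products and division. These have logarithmic depth [5].

Let $\mathrm{Com}(y)$ be the encoding (F1) of an encryption of $y$, and let $\lambda$ be a polynomial bound on its size. $\mathrm{Open}$ recovers the ciphertext and decrypts it. Each public key now gives a pair $\mathcal P_0,\mathcal P_1$.

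Suppose the learner exists, and ask it for a sampler of streams of length $T_0$. It reads at most $\lambda^N$ symbols, for some constant $N$. Let $B$ be the polynomial given by Proposition 2. Define a randomized test $A$, which uses the secret key, as follows.

1. Run the learner on the stream. Draw $12B$ independent streams from the circuit it returns.
2. Run `Decode_Stream` through Phase 1 on each, and convert the resulting strings into a list of ciphertexts. A failed run gives the empty list.
3. If the first list shares a ciphertext with another list, return 0. Otherwise decrypt the first list and finish `Decode_Stream` on the first stream.

Suppose the input comes from $\mathcal P_b$ and the learner succeeds. At a cost of $1/10$, replace the first stream by a true sample from $\mathcal P_b^{T_0}$. By Lemma 4 and the proof of Proposition 1, with probability $1-o(1)$ its list consists of the sessions' ciphertexts. These are made with uniform coins independent of the other lists, so a collision in step 3 has negligible probability. Thus $A$ returns $b$ with probability at least $0.81-o(1)$, and its advantage, averaged over keys, exceeds $1/2$.

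Apply Proposition 2 to the acceptance probability of $A$ for each key, and average over keys:

$$\mathbb E_{z\sim \mathrm{Com}(1)}[\chi A(\Phi)]-\mathbb E_{z\sim \mathrm{Com}(0)}[\chi A(\Phi)]\ge\frac1{3B}.$$

An attacker given a challenge ciphertext samples its encoding $z$, computes $\chi$ and $\Phi$, and runs $A$ using the decryption oracle. This fails only if the challenge appears in the first list and in no other. Given the learned circuit and the challenge, the lists are independent and identically distributed, so this has probability at most $1/(12B)$.

The attacker outputs 1 with probability $(1+\chi A(\Phi))/2$, taking $A(\Phi)=0$ on failure. Its advantage is at least

$$\frac12\left(\frac1{3B}-\frac2{12B}\right)=\frac1{12B},$$

which contradicts chosen-ciphertext security. ∎

## 5 Conclusions and Open Problems

Overlap of state spaces is enough to make mixtures of Markov chains intractable. The switch needs no memory, and the stream may contain all the information required. For testing between two known mixtures, this hardness is equivalent to the existence of one-way functions in logarithmic space.

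Our mixtures use many chains, and the polynomials have very large degree. The results do not limit inference for a fixed number of chains or under non-degeneracy conditions. It would be useful to know whether testing requires time $n^{\Omega(k)}$.

Theorem 2(b) concerns inverse polynomial accuracy. We do not know whether the next symbol of a known mixture can be predicted to every constant accuracy in polynomial time. We also do not know whether Theorem 3 follows from the weaker assumption of Theorem 1.
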